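\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\hs}[1]{\|#1\|_{\cS}}
\newcommand{\wC}{\widehat{C}}

\title{Detecting Finite Expressibility of a Stochastic Process:\\
A Proof from One Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Why can noisy point values of sample paths reveal, after only finitely many
mistakes, whether a stochastic process is finite dimensional? Mohammadi and
Panaretos gave a procedure that achieves this outside a prior-null set of
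covariances. We give a short, self-contained proof of their theorem, for the same
procedure and with the same exceptional set. It rests on one deterministic fact:
the error made by truncating an operator is a $1$-Lipschitz function of the
operator. A single application of this fact handles finite and infinite
dimension together, whether the basis is unknown or prescribed.
\end{abstract}

\tableofcontents

\section{Introduction}

Let $X$ be a random element of $L^2[0,1]$ with continuous paths and finite second
moment. The question is whether
\[
X=\sum_{l=1}^{L}\langle X,\psi_l\rangle\psi_l\qquad\text{almost surely}
\]
for a finite $L$ and a non-random orthonormal basis $\{\psi_l\}$, which may be
either free or prescribed. The data are noisy values of independent copies of $X$
at finitely many points each, so the answer cannot be read off any one sample.

Mohammadi and Panaretos \cite{MP} showed that the answer can nevertheless be
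learned in the limit. Their procedure estimates the covariance operator, and
counts the terms needed to approximate the estimate to within a bound on its
error. By their main result \cite[Theorem 1]{MP}, the procedure almost surely
settles on the rank of the covariance when this is finite. It also settles on the
answer ``infinite'' for almost every covariance of infinite rank, with respect to
a chosen prior.

Their proof, which is the only one we know, treats three errors separately:
overestimating a finite rank, underestimating it, and missing an infinite rank.
Each calls on the Schmidt--Mirsky theorem. The last two go through chains of seven
and six relations between probabilities of ``infinitely often'' events, in which
the true covariance is compared with truncations of its estimate.

In this note we compare only two numbers, the truncation error of the covariance
and that of its estimate. They differ by at most the estimation error, at all
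truncation levels simultaneously. This gives the single line \eqref{eq:key}, from
which all three errors are excluded by choosing the level. No probability has to
be computed. Nor is the Schmidt--Mirsky theorem assumed: the special case that
matters is proved in one display, \eqref{eq:fan}. The entire proof consists of
Lemma~\ref{lem} and the few lines following Theorem~\ref{thm:some}.

The ingredients are not new, and our contribution is the shorter route through
them. The least-index rule with a growing threshold, and the Borel--Cantelli
argument over the parameter space, are due to Cover \cite{Cover}. We keep the
latter step, as does \cite{MP}. Cover's method was extended by Kulkarni and
Zeitouni \cite{KZ}, and applied to mean functions by Spruill (see the account in
\cite{MP}). Selecting the first closed hypothesis compatible with the data appears
in Dembo and Peres \cite{DP}, and is analysed path by path in Leshem's recent proof
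of Cover's theorem \cite{Leshem}. Those two papers concern other decision rules
and other observation models. Lemma~\ref{lem} is a standard consequence of the
Schmidt--Mirsky theorem \cite{Mirsky}, and our direct proof uses the familiar
weighting argument for Ky Fan's maximum principle \cite{Fan}. The closest
precedent we know for its use here is Bunea, She and Wegkamp
\cite[Theorem 2]{BSW}, who derive consistent rank selection for matrices from the
Lipschitz property of individual singular values.

\section{Basic Definitions and Problem Statement}

Write $\cH=L^2[0,1]$. Let $\cS$ be the space of Hilbert--Schmidt operators on
$\cH$, with norm $\hs{\cdot}$, and let $\cS^+$ be the closed cone of non-negative
operators in $\cS$. Put $(f\otimes g)h=\langle h,g\rangle f$. The prior $\nu$ is a
finite Borel measure on $\cS$.

The process $X$ has mean $\mu$ and covariance operator
$C=\mathbb{E}[(X-\mu)\otimes(X-\mu)]\in\cS^+$. Since
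$\mathbb{E}\langle X-\mu,h\rangle^2=\langle Ch,h\rangle$, it lies almost surely in
a fixed finite dimensional subspace exactly when $C$ has finite rank. The
hypotheses for expressibility in \emph{some} basis are therefore
\begin{equation}\label{eq:hyp1}
H_q:\ \operatorname{rank}C=q,\qquad q\in\{1,2,\dots\}\cup\{\infty\}.
\end{equation}
For expressibility in a \emph{given} basis, one fixes an orthonormal basis
$\{\Psi_l\}$ of $\cS$, such as an enumeration of the $\psi_l\otimes\psi_{l'}$, and
expands $C=\sum_l a_l\Psi_l$. The hypotheses are then
\begin{equation}\label{eq:hyp2}
H_q:\ \sup\{l:a_l\neq0\}=q,\qquad q\in\{1,2,\dots\}\cup\{\infty\}.
\end{equation}

The observations are $Y_{ml}=X_m(T_{ml})+U_{ml}$ for $m\le n$ and $l\le r_n$, where
the $X_m$ are independent copies of $X$, the $T_{ml}$ are design points and the
$U_{ml}$ are measurement errors. They enter the theory only through an
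$\cS$-valued estimator $\wC_n$ of $C$.

\section{Hypothesis Testing}

\subsection{Preliminaries}

As in \cite{MP}, the estimator is assumed to come with a known error bound.

\begin{assumption}[Known error bound]\label{ass}
For a given non-random sequence $\cR(n)\downarrow0$, there is almost surely an
$n_0<\infty$ such that $\hs{\wC_n-C}<\cR(n)$ for every $n>n_0$.
\end{assumption}

Fix $\epsilon\ge0$ and set $\delta_n=(1+\epsilon)\cR(n)$. Each $S\in\cS$ has a
singular value decomposition $S=\sum_{l\ge1}\alpha_l(S)\,u_l\otimes v_l$, with
$\{u_l\}$ and $\{v_l\}$ orthonormal and $\alpha_1(S)\ge\alpha_2(S)\ge\dots\ge0$.
For $S\in\cS^+$ this is the spectral decomposition. Let $Q_k(S)$ be the sum of the
first $k$ terms, and define
\begin{equation}\label{eq:def}
t_k(S)=\hs{S-Q_k(S)}=\Big(\sum_{l>k}\alpha_l(S)^2\Big)^{1/2},\qquad
i(S,\delta)=\min\{k\ge1:t_k(S)<\delta\}.
\end{equation}
The truncation error $t_k(S)$ decreases to $0$ as $k$ grows. Thus $i(S,\delta)$ is
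finite for $\delta>0$, and $i(S,\delta)\le k$ if and only if $t_k(S)<\delta$.

\begin{lemma}\label{lem}
For all $S,T\in\cS$ and $k\ge1$, we have $|t_k(S)-t_k(T)|\le\hs{S-T}$.
\end{lemma}

\begin{proof}
Let $P$ be the orthogonal projection onto the span of the first $k$ right singular
vectors of $T$, so that $\hs{T(I-P)}=t_k(T)$. Decompose
$S=\sum_l\alpha_l\,u_l\otimes v_l$ as above. The numbers $p_l=\|Pv_l\|^2$ lie in
$[0,1]$, and $\sum_lp_l\le\hs{P}^2=k$. As
$\hs{S(I-P)}^2=\sum_l\alpha_l^2(1-p_l)$, we get
\begin{equation}\label{eq:fan}
\hs{S(I-P)}^2-t_k(S)^2
=\sum_{l\le k}\alpha_l^2(1-p_l)-\sum_{l>k}\alpha_l^2p_l
\ge\alpha_k^2\Big(k-\sum_lp_l\Big)\ge0.
\end{equation}
Hence $t_k(S)\le\hs{T(I-P)}+\hs{(S-T)(I-P)}\le t_k(T)+\hs{S-T}$. Now exchange $S$
and $T$.
\end{proof}

\subsection{Finite Expressibility in Some Basis}

The procedure of \cite{MP} uses update times $n(1)<n(2)<\cdots$ and positive
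integer thresholds $k(j)\to\infty$. Associate with them the sets
\[
A_j=\big\{S\in\cS^+:\ t_k(S)>0\text{ for all }k,\ \text{ and }\
t_{k(j)}(S)\le2\delta_{n(j)}\big\}.
\]
The first condition says that $S$ has infinite rank. The sets are Borel, because
each $t_k$ is continuous.

\begin{algorithm}[Mohammadi and Panaretos]\label{alg}
\leavevmode
\begin{enumerate}
\item Take update times and thresholds for which
\begin{equation}\label{eq:sum}
\sum_{j\ge1}\nu(A_j)<\infty.
\end{equation}
\item At time $n(j)$ compute $i=i(\wC_{n(j)},\delta_{n(j)})$. Output $H_i$ if
$i\le k(j)$, and $H_\infty$ if $i>k(j)$.
\item Keep this output until time $n(j+1)$.
\end{enumerate}
\end{algorithm}

Step 1 can always be carried out. The proof of the theorem does not use this fact,
but we recall the argument of \cite[Proposition 1]{MP} for completeness.

\begin{proposition}\label{prop}
For any thresholds $k(j)$ there are update times satisfying \eqref{eq:sum}.
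\end{proposition}

\begin{proof}
With $k(j)$ held fixed, $A_j$ shrinks to the empty set as $n(j)\to\infty$. Since
$\nu$ is finite, we can pick the $n(j)$ successively so that $\nu(A_j)\le2^{-j}$.
\end{proof}

\begin{theorem}[{\cite[Theorem 1]{MP}}]\label{thm:some}
Consider the hypotheses \eqref{eq:hyp1} under Assumption~\ref{ass}. The set $N_0$
of operators lying in infinitely many $A_j$ is $\nu$-null. If $H_q$ holds with
$q<\infty$, or if $H_\infty$ holds and $C\notin N_0$, then almost surely
Algorithm~\ref{alg} outputs the true hypothesis for all large $n$.
\end{theorem}

\begin{proof}
We have $\nu(N_0)\le\sum_{j\ge J}\nu(A_j)\to0$ as $J\to\infty$. Fix an outcome for
which the bound in Assumption~\ref{ass} holds, let $n>n_0$, and write
$i_n=i(\wC_n,\delta_n)$. Lemma~\ref{lem} gives $|t_k(\wC_n)-t_k(C)|<\delta_n$, and
so for every $k\ge1$,
\begin{equation}\label{eq:key}
t_k(C)=0\quad\Longrightarrow\quad i_n\le k\quad\Longrightarrow\quad
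t_k(C)<2\delta_n.
\end{equation}

Under $H_q$ with $q<\infty$, we have $t_q(C)=0$ and $t_k(C)\ge\alpha_q(C)>0$ for
$k<q$. So \eqref{eq:key} gives $i_n=q$ once $2\delta_n\le\alpha_q(C)$. As
$k(j)\ge q$ for large $j$, the output is eventually $H_q$.

Under $H_\infty$, an error at time $n(j)>n_0$ means $i_{n(j)}\le k(j)$, and then
$C\in A_j$ by \eqref{eq:key}. If $C\notin N_0$, this happens for only finitely
many $j$.
\end{proof}

\begin{remark}[Comparison with the original statement]
Condition \eqref{eq:sum} and the set $N_0$ are exactly (3.2) and (3.9) of
\cite{MP}. That paper also takes $\epsilon>0$ and $n_0$ non-random, requires $\nu$
to give positive mass to the non-negative nuclear operators, and defines $Q_k$ on
$\cS^+$ only. None of these restrictions was used above.
\end{remark}

\begin{remark}[A fixed threshold]
Suppose instead that $k(j)=K$ for all $j$, and read the output $H_\infty$ as
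``$\operatorname{rank}C>K$'', as in \cite[Remark 2]{MP}. Ranks $q\le K$ are
identified as before. If the rank exceeds $K$, then $t_K(C)>0$, and \eqref{eq:key}
gives $i_n>K$ for large $n$. This variant therefore has no exceptional set.
\end{remark}

\subsection{Finite Expressibility in a Given Basis}

For the hypotheses \eqref{eq:hyp2}, let $P_k$ be the orthogonal projection of $\cS$
onto $\operatorname{span}\{\Psi_1,\dots,\Psi_k\}$, and redefine
\[
t_k(S)=\hs{S-P_k(S)}.
\]
This again decreases to $0$ in $k$. Define $i(S,\delta)$, $A_j$ and $N_0$ from the
new $t_k$, now letting $S$ range over all of $\cS$ in $A_j$.
Algorithm~\ref{alg} then becomes Algorithm 2 of \cite{MP}, and
Proposition~\ref{prop} holds with the same proof.

\begin{theorem}[{\cite[Theorem 2]{MP}}]\label{thm:given}
With these definitions, Theorem~\ref{thm:some} holds for the hypotheses
\eqref{eq:hyp2}.
\end{theorem}

\begin{proof}
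The map $S\mapsto S-P_k(S)$ is a linear contraction, so the new $t_k$ satisfies the
inequality of Lemma~\ref{lem}. The proof of Theorem~\ref{thm:some} now applies word
for word, with $|a_q|$ in place of $\alpha_q(C)$.
\end{proof}

\section{Implementation}

Concrete estimators and priors are discussed in \cite[Section 4]{MP}. We add two
observations that come from the proof above.

\subsection*{Estimators}

Suppose that $\hs{\wC_n-C}=O(\tau(n))$ almost surely, for a known positive sequence
$\tau(n)\to0$. Then Assumption~\ref{ass} holds for any $\cR(n)\downarrow0$ with
$\cR(n)/\tau(n)\to\infty$. The resulting $n_0$ generally depends on the outcome,
and an estimator obtained by local linear smoothing need not be non-negative.
Theorems~\ref{thm:some} and~\ref{thm:given}, as proved here, allow for both.

\subsection*{Update times and thresholds}

The prior served only to show that $\nu(N_0)=0$, and one can often check directly
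that $C\notin N_0$. For the hypotheses \eqref{eq:hyp1}, take $k(j)=j$ and
$n(j)=2^j$, and suppose that $\delta_n=O(n^{-\gamma})$ for some $\gamma>0$. If
there are $c,\beta>0$ with $\alpha_l(C)\ge c\,l^{-\beta}$ for all $l$, then
\[
t_{k(j)}(C)\ge c\,(j+1)^{-\beta}>2\delta_{n(j)}\qquad\text{for all large }j.
\]
Under Assumption~\ref{ass}, steps 2 and 3 with this one schedule therefore identify
every finite rank, and detect $H_\infty$ for every covariance with such a
polynomial lower bound. Brownian motion, for which
$\alpha_l(C)=\pi^{-2}(l-\tfrac12)^{-2}$, is an example.

\end{document}
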